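# Reasoning with RCC8 and Interior-Connectedness over Arbitrary Plane Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A qualitative description of a scene often contains both objects that must be in one piece and objects that may be scattered. The language RCC8c° expresses this by adding to RCC8 a predicate stating that a region has a connected interior. Kontchakov, Pratt-Hartmann and Zakharyaschev showed that its constraints can force a region to have infinitely many components, and left open whether satisfiability over the regular closed sets of the plane is decidable. This paper proves that the problem is NP-complete. For bounded regions, it remains NP-complete when the cardinal direction constraints of Goyal and Egenhofer are added. The proof shows that every consistent network has a *self-similar* solution, built by iterating piecewise linear maps of a system of polynomially many discs and bands into itself.

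## 1 Introduction

Qualitative spatial reasoning describes a scene by relations between extended objects. The standard calculus for topological relations is RCC8 [10]. For directions, the Cardinal Direction Calculus (CDC) of Goyal and Egenhofer [3] records which of the nine tiles around one object are entered by another. In both calculi the basic task is to decide whether a network of constraints can be realized in the plane.

The answer depends on what counts as a region. RCC8 is usually interpreted over all nonempty regular closed sets, whereas CDC was designed for regions with connected interior. Zhang, Liu, Li and Ying [13] proved that reasoning with CDC is NP-complete, by turning every solution into a digital one on a small grid. They closed by asking whether decidability survives when RCC8 constraints are added and regions are connected. Without connectedness, the combination is known to be NP-complete [2, 8].

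Applications need both kinds of region at once. A lake is connected, but the habitat of a species need not be. In this setting even the purely topological problem has been open. Kontchakov, Pratt-Hartmann and Zakharyaschev [6] studied the language RCC8c°, in which any chosen variables can be required to have connected interior. They proved that satisfiability over polygons is NP-complete. They also showed that some satisfiable constraints have no polygonal solution, and that some force infinitely many components. Decidability over arbitrary plane regions was left open. There was reason to doubt it, because interior-connectedness together with Boolean operations on regions is undecidable in the plane [5].

This paper shows that RCC8c° satisfiability in the plane is NP-complete (Theorem 3). For bounded regions we prove the same with cardinal direction constraints added (Theorem 2); the question of [13] is the special case in which every variable is connected. The result for bounded regions extends to Boolean combinations of constraints (Theorem 4).

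The difficulty is that a point where two regions touch need not be reachable by a path from their interiors. A connected region may approach it by infinitely many fingers, which other regions must then avoid. Moreover, if a scattered region lies inside several connected ones, the fingers of those regions must meet again and again. No finite part of such a picture is a solution. Our certificate is therefore a system of discs and bands that contains one generation of fingers together with a smaller copy of itself. The main step is a merging lemma, which keeps the number of bands polynomial however many generations they contain.

Several ingredients come from earlier work. The digital regions of Section 3 are the regularization of [13]. Witness points and nested neighbourhoods are standard in realizations of RCC8 networks (see *e.g.* [11]). The link between topological inference and drawings with restricted crossings goes back to [4], and our final test uses the theorem of Schaefer, Sedgwick and Štefankovič [12]. Discs joined by pipes occur in the study of weak embeddings [1], and the idea of one band system carrying another comes from train tracks [9].

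Section 2 defines mixed networks, and Section 3 records their local requirements on a grid. Section 4 introduces layouts and proves the merging lemma. Section 5 characterizes consistency, and Section 6 gives the algorithm. Section 7 treats unbounded regions and Boolean combinations.

## 2 Mixed Constraint Networks

### 2.1 Basic Notions

As in [13], a *region* is a nonempty regular closed subset $r$ of the plane, and a region is called *connected* if its interior $r^\circ$ is connected. Regions are bounded, except in Section 7.1.

Two regions are DC if they are disjoint, EC if they meet but their interiors do not, and EQ if they are equal. If $r\subsetneq r'$, the relation is NTPP when $r\subseteq (r')^\circ$ and TPP otherwise. These relations, the converses of the last two, and the remaining case PO are the basic RCC8 relations.

Let $\mathcal M(r)$ be the minimum bounding rectangle of $r$. The lines through its sides divide the plane into the nine closed *tiles* of $r$. The *direction matrix* $\mathsf{dir}(r',r)$ records which of these tiles meet $(r')^\circ$.

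**Definition 1** (mixed network). A *mixed network* consists of a set $V$ of $n$ variables, a subset $C\subseteq V$, and, for each ordered pair of variables, a set of allowed basic RCC8 relations and a set of allowed direction matrices. A *solution* is a family of regions $(r_a)_{a\in V}$ which has only allowed relations and in which $r_c$ is connected for every $c\in C$. The network is *consistent* if it has a solution.

### 2.2 Scenarios

Choose one allowed basic RCC8 relation for each pair. We require that the choice respects converses, that EQ is an equivalence, and that equivalent variables have the same relations to all others. We then identify equivalent variables. A merged variable inherits all direction constraints, and belongs to $C$ if one of its members does.

Write $a\le b$ if the chosen relation is EQ, TPP or NTPP. Write $a\ll b$ if it is NTPP, and $a\perp b$ if it is DC or EC. The choice is a *scenario* if $\le$ is a partial order and the following rules hold:

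- $a'\le a\perp b$ implies $a'\perp b$, and likewise with DC in place of $\perp$;
- $a\le a'\ll b'\le b$ implies $a\ll b$;
- $a'\ll a\perp b$ implies $a'$ DC $b$.

Every solution induces a scenario.

All arcs, discs and bands below are polygonal unless described otherwise. We use the Jordan–Schoenflies theorem and small general position perturbations freely.

## 3 Digital Sketch

For a positive integer $K$, call $[0,K]^2$ the *frame*, its integer points *grid points*, and its closed unit lattice squares *pixels*. A *digital region* is a nonempty union of pixels.

**Definition 2** (sketch). A *sketch* consists of a scenario, an integer $K$, a digital region $Z_a$ for each variable $a$, and the following data.

- A finite set of *demands* $m=(T_m,p_m,Q_m)$, where $T_m\subseteq V$ and $p_m$ is a corner of the pixel $Q_m$. For each *demand point* $p$, that is, each point of the form $p_m$, put $S(p)=\bigcup\{T_m:p_m=p\}$.
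- For each $c\in C$, a *source* $(s_c,Q_c)$, where $s_c\in Z_c^\circ$ is a corner of the pixel $Q_c$. The points $s_c$ are distinct and are not demand points.

These must satisfy the following conditions for all variables $a,b$, possibly equal.

**(S1)** Each $T_m$ is nonempty, is closed upwards under $\le$, and contains no pair related by $\perp$. No $S(p)$ contains a DC pair.

**(S2)** If $a\perp b$ fails, some $T_m$ contains $a$ and $b$. If $a$ EC $b$, some $S(p)$ contains both. If $a\not\le b$, some $S(p)$ contains $a$ but not $b$. If $a$ TPP $b$, some $S(p)$ contains $a$ but no $a'\ll b$.

**(S3)** If $a\le b$, then $Z_a\subseteq Z_b$. If $a\in T_m$, then $Q_m\subseteq Z_a$. If $a\in S(p)$ and $a\ll b$, then $p\in Z_b^\circ$.

**(S4)** The regions $Z_a$ satisfy the direction constraints. Each side of $\mathcal M(Z_a)$ contains a demand point $p$ with $a\in S(p)$. Each tile of $Z_b$ that meets $Z_a^\circ$ contains a pixel $Q_m$ with $a\in T_m$.

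A sketch is *small* if $K\le 20n^2$ and it has at most $20n^3$ demands.

A demand asks that the regions in $T_m$ have common interior points in $Q_m$ arbitrarily close to $p_m$.

**Lemma 1.** *A consistent network has a small sketch and a solution $(r_a)$ such that:*

1. *$r_a\subseteq Z_a$ for all $a$, and $s_c\in r_c^\circ$ for all $c\in C$;*
2. *$S(p)=\{a:p\in r_a\}$ for every demand point $p$;*
3. *each $p_m$ lies in the closure of $Q_m^\circ\cap\bigcap_{a\in T_m}r_a^\circ$.*

*Proof.* Take a solution and its scenario. For all $a,b$, choose a *witness* in each of the following sets that is nonempty:

- $r_a^\circ\cap r_b^\circ$, $\ r_a\cap r_b$, $\ r_a\setminus r_b$ and $r_a\cap\partial r_b$;
- the intersection of $r_a^\circ$ with the interior of each tile of $r_b$;
- the intersection of $r_a$ with each side of $\mathcal M(r_a)$.

Choose further distinct points $s_c\in r_c^\circ$. This gives at most $18n^2$ points. Increasing homeomorphisms of the two axes preserve all constraints. We may therefore assume that the points are grid points of a frame with $K\le18n^2$.

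Let $Z_a$ be the union of the pixels whose interiors meet $r_a^\circ$. Then $r_a\subseteq Z_a$. The sides of all bounding rectangles lie on grid lines, so $\mathcal M(Z_a)=\mathcal M(r_a)$ and $\mathsf{dir}(Z_a,Z_b)=\mathsf{dir}(r_a,r_b)$.

For each witness $p$ and each $a$ with $p\in r_a$, take a sequence of points of $r_a^\circ$ that avoid the grid lines and converge to $p$. Along a subsequence, the points $u$ lie in one pixel $Q$ and have the same set $T=\{b:u\in r_b^\circ\}$. Make $(T,p,Q)$ a demand. The set $T$ contains $a$ and every $b$ with $p\in r_b^\circ$, and it contains only variables $b$ with $p\in r_b$. This gives statements 2 and 3. Conditions (S1)–(S4) now follow from the choice of witnesses. □

A sketch does not show that the regions in $C$ can reach their demands while staying connected and avoiding each other. The next section provides the means to express this.

## 4 Layouts and Renewal

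Fix a sketch. Variables $c,d\in C$ *conflict* if $c=d$ or $c\perp d$. A *label* is a subset of $C$. Two labelled objects conflict if some member of one label conflicts with some member of the other.

There are two kinds of *node*. Each pair $(p,Q)$ occurring in a demand is a node, with label $\{c\in C\cap S(p):Q\subseteq Z_c\}$. Each source $(s_c,Q_c)$ is a node, with label $\{c\}$. We write $p_\nu$, $Q_\nu$ and $\Lambda_\nu$ for the point, pixel and label of a node $\nu$.

### 4.1 Layouts

**Definition 3** (layout). A *layout* consists of discs and pipes.

- Each node $\nu$ has a closed disc $N_\nu$, labelled $\Lambda_\nu$, with $p_\nu$ on its boundary. We call $p_\nu$ its *apex* and the rest of its boundary its *rim*. Different discs meet only at common apexes.
- There are finitely many *pipes*. A pipe is a simple arc that meets the discs only at its two ends, which lie on rims. Its label is nonempty and is contained in the labels of both end discs. All ends are distinct, and distinct conflicting pipes are disjoint.

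The *type* of a layout records the counterclockwise order of the ends along each rim, their pairing into pipes, and the labels of the pipes.

A layout *fits* if each $N_\nu$ is a triangle with $N_\nu\setminus\{p_\nu\}\subseteq Q_\nu^\circ$, and each pipe avoids the grid points and lies in $Z_c^\circ$ for every $c$ in its label.

Pipes that do not conflict may cross any number of times. The type does not record these crossings.

We *thicken* a layout by replacing each pipe with a thin closed *band* having the same label. A band meets the discs only in its two short sides, called its *mouths*. All mouths are disjoint, and conflicting bands are disjoint. A fitting layout is always thickened so that its bands satisfy the fitting condition for pipes. Let $W_c$ be the union of the discs and bands whose labels contain $c$, with the apexes removed.

**Lemma 2.** *Let $\mathcal P,\mathcal P'$ be thickened layouts of the same type. There are orientation-preserving piecewise linear homeomorphisms $f$ between corresponding discs and bands, which fix the apexes and agree on the mouths. They combine into homeomorphisms $f_c:W_c\to W'_c$. If points $x,y$ of the discs and bands of $\mathcal P$ have the same image, then $x=y$ in each of the following cases:*

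1. *the images are $f_c(x)$ and $f_d(y)$, where $c$ and $d$ conflict;*
2. *$x$ lies in a disc.*

*Proof.* The mouths occur in the same order on corresponding rims. We can therefore map the discs first and then extend over each band. Two distinct bands whose labels contain $c$ and $d$, respectively, are disjoint in both layouts when $c$ and $d$ conflict. A band meets a disc only in a mouth. All the assertions follow. □

### 4.2 Renewal

**Definition 4** (inside, round). A layout $\mathcal P'$ is *inside* a thickened layout $\mathcal P$ if $N'_\nu\setminus\{p_\nu\}\subseteq N_\nu^\circ$ for all $\nu$, and each pipe of $\mathcal P'$ lies in $W_c^\circ$ for every $c$ in its label.

A *round* between $\mathcal P$ and $\mathcal P'$ consists of the following.

- For each demand $m$, with node $\nu$, a *junction* $z_m\in N_\nu^\circ\setminus N'_\nu$. The junctions are distinct.
- For each $m$ and each $c\in T_m\cap C$, a *leg* labelled $\{c\}$. This is a simple arc in $W_c^\circ$ from an interior point of the source disc of $c$ to $z_m$.

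Each leg must avoid the discs of $\mathcal P'$. It must also avoid all other legs, and all pipes of $\mathcal P'$, that conflict with it.

For types $\tau,\tau'$, write $\tau\sqsupseteq\tau'$ if some thickened layout of type $\tau$ has a layout of type $\tau'$ inside it. Write $\tau\succ\tau'$ if this can be done with a round between them. A type is *self-renewing* if $\tau\succ\tau$.

**Example 1.** Let $c\perp d$. Consider two nodes labelled $\{c,d\}$, one on the left and one on the right, with their apexes at the top. Suppose $c$ has a demand on the left and $d$ has a demand on the right. Join the two discs by a band labelled $\{c,d\}$. From below, join the source of $d$ to the left disc and the source of $c$ to the right disc.

This type is self-renewing. The leg of $d$ runs to the right along the bottom of the middle band. The leg of $c$ goes around its tip and runs to the left above it. The inner middle pipe runs above both legs, and the inner source pipes pass to the left and right of them. Repeating the construction produces two interlocking infinite combs.

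**Lemma 3.** *If $\tau\sqsupseteq\tau'$ or $\tau\succ\tau'$, then the required drawing exists in every thickened layout of type $\tau$. If $\tau\sqsupseteq\tau'\sqsupseteq\tau''$ and at least one of these two relations is $\succ$, then $\tau\succ\tau''$.*

*Proof.* Consider an inner pipe or a leg, with label $L$. It starts in a disc whose label contains $L$. It can leave a disc only through the mouth of a band whose label contains $L$. Since bands with a common variable are disjoint, it can leave that band only through a mouth. Hence all the maps $f_c$ with $c\in L$ agree on it. We may thus transfer the whole drawing by Lemma 2, which preserves the required disjointness and the inner type.

For the second statement, thicken the middle layout so thinly that $W'_c\subseteq W_c^\circ$ for all $c$, and so that its bands avoid any conflicting legs already drawn. Then make the second drawing inside it. □

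### 4.3 Merging Pipes

Let $g=(K+1)^2$ be the number of grid points and $w$ the number of nodes. Put

$$B=3n^2(4n+1)(g+w).$$

Call a family $F=(F_c)_{c\in C}$ of open sets *admissible* if, for each $c$, we have $F_c\subseteq Z_c^\circ$, the set $F_c$ contains no grid point, and every component of its complement contains a grid point. A fitting layout *respects* $F$ if each pipe, and each disc without its apex, lies in $F_c$ for every $c$ in its label.

**Lemma 4** (merging). *Let $\mathcal L$ be a fitting layout that respects an admissible family $F$. Then there is a fitting layout $\mathcal P$, with the same discs and at most $B$ pipes, which respects $F$ and satisfies $\operatorname{type}(\mathcal P)\sqsupseteq\operatorname{type}(\mathcal L)$.*

*Proof.* Remove the grid points and the interiors of the discs from the plane. This leaves a connected surface $\Omega$ whose boundary consists of the rims. The boundary components of its universal cover are lifts of rims, which we call *lines*. Rims are simply connected, so no nontrivial deck transformation preserves a line. The deck group is free, hence torsion-free, so none preserves an unordered pair of lines either.

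A pipe is *trivial* if a lift of it has both ends on one line. For an unordered pair $\lambda$ of distinct lines, let $\mathcal A_\lambda$ be the set of lifted pipes joining them. It contains at most one lift of each pipe.

*Counting the classes.* Fix $c$. For each orbit of pairs $\lambda$ such that $c$ occurs in a label in $\mathcal A_\lambda$, take one corresponding pipe whose label contains $c$. These pipes are disjoint. Prolong them to a vertex placed inside each disc, join that vertex to the apex, and take all grid points and $\infty$ as vertices. Add bridges until this plane multigraph is connected.

A face with one or two sides would exhibit a trivial pipe or two pipes from the same orbit. There is no such face, so Euler's formula gives fewer than $3(g+w)$ edges. Summing over $c$, at most $3n(g+w)$ orbits have $\mathcal A_\lambda\ne\varnothing$.

*Rectangles.* Orient each pair $\lambda$, compatibly with the deck group. For arcs $\alpha,\beta$ joining its lines, write $\alpha<\beta$ if they are disjoint and $\alpha$ lies to the left of $\beta$. This is a strict partial order, in which distinct conflicting members of $\mathcal A_\lambda$ are comparable. In particular, the members whose labels contain $c$ form a chain. If this chain is nonempty, let $R_{\lambda,c}$ be the closed rectangle between its first and last members. It may be a single arc. We claim that

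$$R_{\lambda,c}\cap R_{\mu,d}=\varnothing\qquad\text{if }\lambda\ne\mu\text{ and }c,d\text{ conflict.}\tag{1}$$

The long sides of one rectangle are disjoint from those of the other, since they are distinct lifts with conflicting labels. A long side of $R_{\mu,d}$ cannot lie within $R_{\lambda,c}$, which meets only the lines of $\lambda$. The same holds with the roles exchanged. Each rectangle thus misses the frontier of the other, and (1) follows.

Taking $c=d$ in (1) shows that $R_{\lambda,c}$ projects injectively into $\Omega$. Its image is either a pipe or a closed disc which has its boundary in $F_c$ and contains no grid point. A component of the complement of $F_c$ meeting such a disc would lie inside it, contrary to admissibility. Hence

$$R_{\lambda,c}\text{ projects injectively into }F_c.\tag{2}$$

*The new pipes.* Fix one $\lambda$ from each orbit. Let $E$ consist of the first and last members of the chains above, so that $|E|\le2n$. The *signature* of $\alpha\in\mathcal A_\lambda$ is

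$$\sigma(\alpha)=\big(\{e\in E:e\le\alpha\},\ \{e\in E:e\ge\alpha\}\big).$$

Order signatures by inclusion in the first coordinate and reverse inclusion in the second. Then $\sigma$ is monotone, and its restriction to $E$ is an order embedding. Along a chain it takes at most $4n+1$ values. So there are at most $n(4n+1)$ signatures.

For each signature $s$ we draw an arc $P_s$ joining the two lines, in such a way that $s<s'$ implies $P_s<P_{s'}$. Begin with $P_{\sigma(e)}=e$ for $e\in E$, and insert the other signatures one at a time.

To insert $s=\sigma(\alpha)$, take $c$ in the label of $\alpha$. Let $A$ be the union of the closed left sides of the arcs already drawn with smaller signature. Let $A'$ be the union of the closed right sides of those with larger signature. By transitivity, $A$ and $A'$ are disjoint. They contain the left and the right long side of $R_{\lambda,c}$, respectively. Thus no component of $(A\cup A')\cap R_{\lambda,c}$ joins the long sides, and some arc in $R_{\lambda,c}\setminus(A\cup A')$ joins the short sides. Take this arc as $P_s$.

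Label $P_s$ with the union of the labels of the arcs of signature $s$, and extend the construction by deck transformations. If $c$ is in the label of $P_s$, then $P_s\subseteq R_{\lambda,c}$. By (2), $P_s$ projects to a simple arc in $F_c$.

Two conflicting new arcs for the same $\lambda$ have comparable signatures, so they are disjoint. Two conflicting new arcs for different pairs are disjoint by (1). After separating any coincident ends, the projections form a fitting layout $\mathcal P$ that respects $F$ and has at most $B$ pipes.

*Drawing the old type inside.* Thicken $\mathcal P$. In the band of $P_s$, draw the old pipes of signature $s$ as disjoint parallel arcs, in an order extending $<$.

Choose a smaller disc inside each $N_\nu$, with the same apex. Identify the part between the two rims with $\mathbb R\times[0,1]$, the outer rim being $\mathbb R\times\{1\}$. Copy each old end $(x,1)$ to $(x,0)$. If the end belongs to a nontrivial pipe, join $(x,0)$ vertically to $(x,\tfrac12)$, and from there by a straight segment to its assigned place in a mouth.

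Two ends of nontrivial pipes with conflicting labels have the same order at heights $\tfrac12$ and $1$. To see this, lift both ends to one line. If their lifted pipes belong to the same $\mathcal A_\lambda$, the order was preserved by construction. Otherwise they lie in rectangles that are disjoint by (1), and each rectangle meets the line in an interval containing both the old and the new end. The connecting segments are therefore disjoint. This also covers two ends of the same pipe.

Finally, a lift of a trivial pipe bounds a disc together with the interval between its ends. A conflicting pipe with an end in that interval must be trivial, with both ends in the interval. Draw all trivial pipes as tents over their intervals, below height $\tfrac12$ and with a common slope. They then avoid every pipe that conflicts with them. We have drawn a layout of the type of $\mathcal L$ inside $\mathcal P$. □

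## 5 Self-Similar Solution

This section proves the following characterization.

**Theorem 1.** *A mixed network is consistent if and only if it has a small sketch with a fitting layout whose type is self-renewing and has at most $B$ pipes.*

### 5.1 From a Solution to a Self-Renewing Type

Take the sketch and solution of Lemma 1. Let $h$ be the number of types with at most $B$ pipes. This number is finite. We first draw $h$ generations of arcs in the solution.

**Lemma 5.** *For $0\le k<h$, there are distinct points $z_m^k$ and, for each $c\in T_m\cap C$, simple arcs $\gamma^k_{m,c}\subseteq r_c^\circ$ from $s_c$ to $z_m^k$. For $0\le k\le h$, there are triangles $N^k_\nu$ forming the discs of a fitting layout. These can be chosen so that:*

1. *an arc of $c$ contains no grid point except $s_c$, and two arcs of $c$ meet only at $s_c$;*
2. *$N_\nu^{k+1}\setminus\{p_\nu\}\subseteq(N^k_\nu)^\circ$;*
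3. *$z_m^k$ is interior to the level-$k$ triangle of $m$, and $\gamma^k_{m,c}$ starts into the interior of the level-$k$ source triangle of $c$;*
4. *the points and arcs of generation $k$ avoid all triangles of level $k+1$, apart from the starting points $s_c$;*
5. *an arc of $c$ meets $N^0_\nu$ only if $c\in\Lambda_\nu$.*

*Proof.* Use the $\ell^1$ distance. Choose $0<\varepsilon_0<\tfrac14$ smaller than the distance from each demand point $p$ to every $r_a$ with $a\notin S(p)$.

In generation $k$, use Lemma 1 to choose distinct points $z_m^k\in Q_m^\circ\cap\bigcap_{a\in T_m}r_a^\circ$ at distance less than $\varepsilon_k$ from $p_m$. Draw the arcs one at a time. A connected open plane set stays connected when a finite polygonal tree in it and finitely many points are removed. So each new arc of $c$ can avoid the earlier arcs of $c$, the grid points and the other chosen points, apart from its start. Let it leave $s_c$ into $Q_c^\circ$, in a direction counterclockwise from those used before. Then choose $0<\varepsilon_{k+1}<\varepsilon_k$ smaller than the distance from every demand point to everything drawn so far.

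For a demand node, take the triangle of points of $Q_\nu$ within distance $\varepsilon_k$ of $p_\nu$. Narrow its angle at $p_\nu$ slightly on both sides, by an amount increasing with $k$, to obtain $N_\nu^k$.

For a source node, take nested triangles at $s_c$ whose angle at level $k$ contains exactly the initial directions of generations $\ge k$. Make them so small that they meet only initial segments of arcs of $c$.

Statements 1–4 hold by construction, as does statement 5 for source nodes. If an arc of $c$ meets a demand triangle, then $c\in S(p_\nu)$ by the choice of $\varepsilon_0$. Also $Q_\nu\subseteq Z_c$, because the arc meets $Q_\nu^\circ$. So $c\in\Lambda_\nu$. □

Obtain $F_c^k$ from $Z_c^\circ$ by removing the following sets:

- all grid points;
- the triangles $N_\nu^0$ with $c\notin\Lambda_\nu$;
- the arcs of generations $<k$ whose variables conflict with $c$.

Every removed triangle or arc contains a grid point, as does every component of the complement of $Z_c^\circ$. So $F^k$ is admissible. Also $F_c^{k+1}\subseteq F_c^k$, and Lemma 5 gives $N^k_\nu\setminus\{p_\nu\}\subseteq F_c^k$ for $c\in\Lambda_\nu$.

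We now work backwards through the generations. For each $k$ we construct a layout $\mathcal P_k$ that has discs $N^k_\nu$, respects $F^k$, and has at most $B$ pipes. Write $\tau_k$ for its type. Let $\mathcal P_h$ have no pipes.

Suppose $\mathcal P_{k+1}$ is given. Remove a short initial piece from each arc of generation $k$, and call the result a leg. Consider these legs together with the pipes of $\mathcal P_{k+1}$.

Conflicting ones are disjoint. For two legs, this follows from Lemma 5 and from the disjointness of $r_c^\circ$ and $r_d^\circ$ when $c\perp d$. For a leg and a pipe, it follows from the definition of $F^{k+1}$. Moreover, each of these curves lies in $F_c^k$ for every $c$ in its label, and has both ends in the interiors of level-$k$ triangles.

Perturb the curves so that they cross the level-$k$ rims transversally at distinct points. Their parts outside the level-$k$ triangles are then the pipes of a layout $\mathcal L$ respecting $F^k$. The condition on labels holds because $F_c^k$ excludes the triangles whose labels omit $c$.

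When $\mathcal L$ is thickened, $\mathcal P_{k+1}$ is inside it, and the legs and the points $z_m^k$ form a round. Apply Lemma 4 to $\mathcal L$ to obtain $\mathcal P_k$. Then $\tau_k\sqsupseteq\operatorname{type}(\mathcal L)\succ\tau_{k+1}$, so Lemma 3 gives

$$\tau_0\succ\tau_1\succ\cdots\succ\tau_h .$$

By the choice of $h$, we have $\tau_k=\tau_l$ for some $k<l$. By Lemma 3 again, $\tau_k\succ\tau_k$. Since $\mathcal P_k$ fits, this proves the "only if" part of Theorem 1.

### 5.2 From a Self-Renewing Type to a Solution

Let $\mathcal P$ be a thickened fitting layout of self-renewing type. By Lemma 3, it has inside it a layout $\mathcal P'$ of the same type, with a round between them. Perturb the drawing so that no inner pipe passes through a junction, and no leg passes through a junction other than its own. Thicken $\mathcal P'$ so that $W'_c\subseteq W_c^\circ$ and its bands avoid the junctions and all conflicting legs. Let $f$ be the maps from $\mathcal P$ to $\mathcal P'$ given by Lemma 2.

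We may assume that

$$|f(x)-p_\nu|\le\tfrac12|x-p_\nu|\qquad(x\in N_\nu).\tag{3}$$

Indeed, $f$ is Lipschitz on $N_\nu$. There is a piecewise linear homeomorphism of $N_\nu$ that fixes its boundary and agrees on $N'_\nu$ with a homothety about $p_\nu$ of any chosen small ratio. Applying it to the inner layout and the round gives (3).

For $c\in C$, let $G_c\subseteq W_c^\circ$ be a thin open neighbourhood of the legs of $c$. Choose these sets so that $G_c$ avoids the discs of $\mathcal P'$, and avoids $G_d\cup W'_d$ whenever $d\perp c$.

For each demand $m$, choose a small open disc $D_m$ about $z_m$, inside its triangle. These discs are to avoid one another and all discs and bands of $\mathcal P'$. We can arrange that $D_m\subseteq G_c$ if $c\in T_m$, and $D_m\cap G_c=\varnothing$ otherwise. Writing $N_c$ for the source disc of $c$, put

$$U_c=N_c^\circ\cup\bigcup_{t\ge0}f_c^{\,t}(G_c),\qquad D_m^t=f^t(D_m).$$

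**Lemma 6.** *Each $U_c$ is a connected open subset of $W_c$, and $U_c\cap U_d=\varnothing$ if $c\perp d$. The open sets $D_m^t\subseteq Q_m^\circ$ are pairwise disjoint, and they converge to $p_m$ as $t\to\infty$. The set $D_m^t$ is contained in $U_c$ if $c\in T_m$, and is disjoint from $U_c$ otherwise.*

*Proof.* The sets are open by invariance of domain. Every component of $G_c$ meets $N_c^\circ$, which $f$ maps into itself. Hence $U_c$ is connected.

Let $c\perp d$. The source disc of either variable misses the set $W$ of the other. Suppose $f_c^t(x)=f_d^u(y)$, with $x\in G_c$, $y\in G_d$ and $t\le u$. Applying Lemma 2 repeatedly gives $x=f_d^{u-t}(y)\in G_d\cup W'_d$, a contradiction. The case $u\le t$ is symmetric.

Now let $c\notin T_m$, and suppose $f^t(x)=f_c^u(y)$ with $x\in D_m$ and $y\in G_c$. All iterates of $x$ lie in a disc, so we may cancel again. According as $t=u$, $t<u$ or $t>u$, we find that $x=y$, that $x\in W'_c$, or that $y$ lies in a disc of $\mathcal P'$. Each is impossible. The same cancellation shows that the sets $D_m^t$ are disjoint. The containment for $c\in T_m$ is immediate, and convergence follows from (3). □

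For every variable $a$, define

$$O_a=\bigcup_{c\in C,\ c\le a}U_c\ \cup\bigcup_{m:\,a\in T_m}\ \bigcup_{t\ge0}D^t_m,\qquad X_a=\overline{O_a}.$$

**Lemma 7.** *For all variables $a,b$ the following hold.*

1. *If $a\le b$, then $O_a\subseteq O_b$. If $a\perp b$, then $O_a\cap O_b=\varnothing$.*
2. *If $a\in C$, then $O_a$ is connected.*
3. *A demand point $p$ lies in $X_a$ if and only if $a\in S(p)$.*
4. *$X_a\subseteq Z_a$, and $X_a\subseteq Z_b^\circ$ if $a\ll b$.*
5. *If $a$ DC $b$, then $X_a\cap X_b=\varnothing$.*

*Proof.* Statement 1 follows from Lemma 6, (S1) and the scenario rules. For statement 2, let $c\le a$ with $c\in C$. By (S2), some $T_m$ contains $c$, and hence also $a$. So $U_c$ meets $U_a$. Every $D_m^t$ with $a\in T_m$ lies in $U_a$.

Call a disc or band of $\mathcal P$ an *$a$-cell* if its label contains some $c\le a$, or if it is the disc of a demand with $a\in T_m$. Then $X_a$ lies in the union of the $a$-cells. If an $a$-cell contains a demand point $p$, it is a disc with apex $p$, and $a\in S(p)$. Together with the convergence in Lemma 6, this proves statement 3. Apart from such points, every $a$-cell lies in $Z_a^\circ$. Statement 4 follows by (S3).

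Let $a$ DC $b$. A disc that is an $a$-cell cannot meet a disc that is a $b$-cell, since no $S(p)$ contains both variables and no $c$ lies below both. A band that is an $a$-cell meets only its own end discs, which are also $a$-cells. Finally, a band that is an $a$-cell conflicts with every band that is a $b$-cell. The two are distinct because their end discs are, so they are disjoint. This proves statement 5. □

It remains to enforce the NTPP constraints. Let $\rho(a)$ be the number of variables $\le a$, and write $X^{[\delta]}$ for the open $\delta$-neighbourhood of $X$. For a sufficiently small $\varepsilon>0$, put

$$Y_a=O_a\cup\bigcup_{a'\ll a}X_{a'}^{[\varepsilon\rho(a)]},\qquad r_a=\overline{Y_a}.\tag{4}$$

We call $(r_a)$ a *self-similar solution*. The next lemma justifies the word "solution" and completes the proof of Theorem 1.

**Lemma 8.** *The regions (4) realize the scenario, and $r_c$ is connected for every $c\in C$. Moreover, $\mathcal M(r_a)=\mathcal M(Z_a)$ and $\mathsf{dir}(r_a,r_b)=\mathsf{dir}(Z_a,Z_b)$. Only this last sentence uses (S4).*

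*Proof.* Each $r_a$ is the closure of a nonempty bounded open set. Every component of a neighbourhood added in (4) meets $O_a$. So for $a\in C$ the set $Y_a$ is connected. Then $r_a^\circ$ is connected too, as it lies between $Y_a$ and its closure.

If $a\le b$, then $r_a\subseteq r_b$. If $a\not\le b$, then (S2) and Lemma 7 give a demand point in $X_a\setminus X_b$. For small $\varepsilon$ it lies outside $r_b$.

If $a\ll b$, then $r_a$ lies within distance $\varepsilon\rho(a)<\varepsilon\rho(b)$ of $X_a$, so $r_a\subseteq Y_b\subseteq r_b^\circ$.

If $a$ TPP $b$, take $p$ as in (S2). It lies in $r_a$ and in no $X_{a'}$ with $a'\ll b$. For small $\varepsilon$, the region $r_b$ therefore agrees with $X_b$ near $p$. Near $p$, the set $X_b$ lies in triangles that meet the grid lines only at $p$. Hence $p\notin r_b^\circ$.

If $a$ DC $b$, then $r_a\cap r_b=\varnothing$ for small $\varepsilon$, by Lemma 7.

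If $a$ EC $b$, then every $a'\ll a$ is DC from $b$, and symmetrically. Thus $Y_a\cap Y_b=\varnothing$ for small $\varepsilon$, and so $r_a^\circ\cap r_b^\circ=\varnothing$. By (S2), the two regions share a demand point.

If $a\perp b$ fails, their interiors share some $D_m^t$. This covers all the RCC8 relations.

Finally, Lemma 7 gives $r_a\subseteq Z_a$ for small $\varepsilon$. By (S4), $r_a$ reaches every side of $\mathcal M(Z_a)$, and its interior meets every tile met by $Z_a^\circ$. □

## 6 A Consistency Checking Algorithm

We use the following theorem on weak realizability.

**Proposition 1** (Schaefer, Sedgwick and Štefankovič [12]). *The following problem is in NP. Given a graph and a set of pairs of its edges, decide whether the graph has a drawing in the plane in which only the listed pairs cross.*

The problem stays in NP if a subgraph $H$ is prescribed as a straight-line plane graph with rational coordinates. To see this, extend $H$ to a triangulation. Forbid crossings within the triangulation, and let every edge outside it cross the added edges. A triangulation is 3-connected, so by Whitney's theorem its embedding is unique up to a homeomorphism of the sphere. Any drawing can therefore be moved so that it extends the prescribed one. Parallel edges can be subdivided, and the drawn edges may be taken to be simple polygonal arcs.

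The nondeterministic algorithm has four steps.

**Step 1. The Sketch**

Guess a small sketch. Check the scenario rules and all conditions of Definition 2.

**Step 2. The Type**

Guess a type $\tau$ with at most $B$ pipes. Check that each pipe label is contained in the labels of its end nodes.

**Step 3. The Prescribed Graph**

Let $H$ contain the grid. For each node, add a triangle $N_\nu$ as in a fitting layout and a smaller triangle $N'_\nu$ inside it. Mark mouths on the outer rim and pipe ends on the inner rim, both in the order given by $\tau$. Attach a short outward *stub* at each endpoint of a mouth and at each inner end. Between the rims, add a vertex for each junction and for the start of each leg.

**Step 4. The Curves**

Ask for the following curves:

- the two long sides of each band, joining the appropriate stubs;
- the inner pipes, joining their stubs;
- the legs;
- for each band, a *probe* from the origin to every other grid point.

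Allow all crossings except these:

1. No curve crosses a stub.
2. A side of a band does not cross the other side, a side of a conflicting band, any $\partial N_\nu$, or $\partial Z_c$ for $c$ in its label.
3. A probe does not cross the sides or mouths of its own band.
4. An inner pipe or leg does not cross any $\partial N'_\nu$, or a conflicting inner pipe or leg.
5. An inner pipe or leg with label $L$ does not cross the sides of bands whose labels contain $L$. It crosses $\partial N_\nu$ only at mouths of such bands.

Accept if the drawing exists, using Proposition 1.

**Lemma 9.** *The drawing of Step 4 exists if and only if $\tau$ is self-renewing and is the type of a fitting layout.*

*Proof.* Suppose $\tau$ has these properties. By Lemma 3, some thickened fitting layout of type $\tau$ contains a round and an inner layout of type $\tau$. Put the curves in general position. A homeomorphism fixing the grid lines moves the triangles, the marked points and the initial segments of the curves to their places in $H$. The probes exist because the complement of a band is connected and contains every grid point.

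Conversely, take a drawing. The sides, stubs and mouths of a band form a Jordan curve. By rule 2, this curve lies in $Z_c^\circ$ for every $c$ in the label. The origin is outside the curve, and by rule 3 so is every grid point.

The band enclosed by the curve therefore lies in $Z_c^\circ$. It contains no triangle, since each triangle has a grid point as apex. Conflicting bands have disjoint boundaries, and neither contains the mouths of the other, so they are disjoint. We have a thickened fitting layout of type $\tau$.

By rules 1 and 5, an inner pipe or leg stays in the discs and bands whose labels contain its own. Rule 4 gives the remaining conditions of Definitions 3 and 4. □

**Theorem 2.** *Consistency of mixed networks over bounded regions is NP-complete.*

*Proof.* A small sketch has polynomial size, and so $B$ is polynomial in $n$. Every step therefore runs in nondeterministic polynomial time. The algorithm is correct by Theorem 1 and Lemma 9.

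NP-hardness holds without direction constraints. Given a graph, introduce a connected variable for each vertex. Require the interiors to meet for adjacent vertices, and require DC for nonadjacent ones. This network is consistent exactly when the graph is the intersection graph of a family of plane curves. In one direction, thicken the curves. In the other, draw a curve in each interior through chosen common points. Recognizing such graphs is NP-hard [7]. □

## 7 Consistency Checking for Two Variants

### 7.1 Unbounded Regions

The language RCC8c° of [6] has no direction constraints, and its variables range over all nonempty regular closed subsets of the plane.

**Theorem 3.** *A finite set of RCC8c° constraints is satisfiable by nonempty regular closed subsets of the plane if and only if it is satisfiable by bounded ones. The satisfiability problem is NP-complete.*

*Proof.* Take a possibly unbounded solution. Choose sources and witnesses as in Lemma 1, omitting the witnesses for tiles and bounding rectangles. Apply increasing homeomorphisms $\mathbb R\to(0,K)$ to the axes, sending the chosen points to grid points. The regions become relatively closed subsets of the open frame.

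Let every $Z_a$ be the whole frame, and define the demands as before. Then (S1)–(S3) and the three statements of Lemma 1 hold. Sections 4 and 5.1 do not use (S4), and they use closedness of the regions only near demand points. They therefore give a fitting layout of self-renewing type. Lemma 8 yields bounded regions that realize the scenario and are connected where required. The complexity statement follows from Theorem 2 and its hardness proof. □

### 7.2 Boolean Combinations of Constraints

A relation of the Rectangle Algebra (RA) constrains the order of the coordinates of the sides of two bounding rectangles (see [13]).

**Theorem 4.** *Over bounded regions, satisfiability is NP-complete for Boolean combinations of RCC8 constraints, direction matrix constraints and RA constraints between variables, and statements that a variable has connected interior.*

*Proof.* Guess the truth values of the atoms. RA constraints can be imposed on the regions $Z_a$ in (S4), because Lemmas 1 and 8 preserve the order of the sides of bounding rectangles. It remains to treat variables that are required to be disconnected. Reject a scenario that identifies such a variable with one in $C$. Otherwise, modify the self-similar solution as follows.

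Let $a$ be such a variable. By (S4), some demand $m$ has $a\in T_m$ and $p_m$ on a side of $\mathcal M(Z_a)$. By (S3), $S(p_m)$ contains no $a'\ll a$. For small $\varepsilon$ and large $t$, the set $D_m^t$ thus lies at positive distance from the neighbourhoods added to $Y_a$ in (4). Choose such a set, using a different one for each $a$.

Choose a closed round disc $\Delta\subseteq D_m^t$. Remove $\Delta$ from $Y_b$ for every $b\le a$. Then put a smaller concentric open disc back into $Y_a$ only. After taking closures, this smaller disc is a separate component of $r_a^\circ$.

For $b\le a$, the disc $\Delta$ was either contained in $Y_b$ or disjoint from it. So the regions in $C$ stay connected. Inclusions are preserved, and the neighbourhoods that enforce NTPP are untouched. The regions only shrink, and each demand keeps all but finitely many of its sets $D_m^t$. The verification in Lemma 8 therefore still applies. □

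## 8 Conclusion

This paper proved that RCC8 with interior-connectedness is NP-complete over arbitrary regular closed regions of the plane, which settles the question left open in [6]. For bounded regions, the same holds when cardinal direction constraints are added. Connected and possibly disconnected regions can thus be used in one network without leaving NP. The digital solutions of [13] no longer suffice in this setting, and self-similar solutions take their place.

The result cannot be extended to arbitrary Boolean operations on regions, since that language is undecidable in the plane [5]. Two intermediate cases are not covered by our proof. One allows both interior-connectedness and connectedness of the closed set. The other allows regions to be required to have no holes.

## References

[1] H. A. Akitaya, R. Fulek, C. D. Tóth. Recognizing weak embeddings of graphs. *ACM Transactions on Algorithms* 15(4), 2019.

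[2] A. G. Cohn, S. Li, W. Liu, J. Renz. Reasoning about topological and cardinal direction relations between 2-dimensional spatial objects. *Journal of Artificial Intelligence Research* 51:493–532, 2014.

[3] R. Goyal, M. J. Egenhofer. The direction-relation matrix: a representation for direction relations between extended spatial objects. *UCGIS Annual Assembly and Summer Retreat*, 1997.

[4] M. Grigni, D. Papadias, C. H. Papadimitriou. Topological inference. *IJCAI*, 1995.

[5] R. Kontchakov, Y. Nenov, I. Pratt-Hartmann, M. Zakharyaschev. Topological logics with connectedness over Euclidean spaces. *ACM Transactions on Computational Logic* 14(2), 2013.

[6] R. Kontchakov, I. Pratt-Hartmann, M. Zakharyaschev. Spatial reasoning with RCC8 and connectedness constraints in Euclidean spaces. *Artificial Intelligence* 217:43–75, 2014.

[7] J. Kratochvíl. String graphs II. Recognizing string graphs is NP-hard. *Journal of Combinatorial Theory, Series B* 52:67–78, 1991.

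[8] W. Liu, S. Li, J. Renz. Combining RCC-8 with qualitative direction calculi: algorithms and complexity. *IJCAI*, 2009.

[9] R. C. Penner, J. L. Harer. *Combinatorics of Train Tracks*. Princeton University Press, 1992.

[10] D. A. Randell, Z. Cui, A. G. Cohn. A spatial logic based on regions and connection. *KR*, 1992.

[11] J. Renz. A canonical model of the Region Connection Calculus. *Journal of Applied Non-Classical Logics* 12:469–494, 2002.

[12] M. Schaefer, E. Sedgwick, D. Štefankovič. Recognizing string graphs in NP. *Journal of Computer and System Sciences* 67:365–380, 2003.

[13] X. Zhang, W. Liu, S. Li, M. Ying. Reasoning about cardinal directions between extended objects. arXiv:0909.0138, 2009.
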